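# Uniqueness of Equilibrium under Rank-Dependent Peer Effects: Sharpness and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-dependent peer effects model has a unique equilibrium when each individual's coefficients sum, in absolute value, to less than one. We ask how far this condition can be relaxed if uniqueness is to hold for all individual types. Over all directed networks, any rank dependence makes it necessary. With $M$ equally spaced quantiles it is also necessary on typical networks. If $n$ individuals form directed links independently with probability $p\le 1/2$, and $2\le M\le\sqrt{np}/\log^9 n$, then with probability tending to one, every coefficient vector that violates the condition has multiple equilibria at some types. The square root is sharp. For $\sqrt{np}\,\log^4 n\le M\le np$, any fixed smooth coefficient profile whose total effect differs from one gives uniqueness with probability tending to one, whatever its size.

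## 1 Introduction

A model of peer effects is a system of simultaneous equations. Its reduced form and its counterfactuals are well defined when this system has exactly one solution. In the linear-in-means (LiM) model this is rarely a concern, since on a given network uniqueness fails at only finitely many values of the peer effect. The question is harder when the weight on a peer depends on the outcomes themselves.

Herstad, Houndetoungan and Shin (2026), henceforth HHS, let each peer's weight depend on that peer's outcome rank. They prove uniqueness when the absolute values of the weights sum to less than one. This condition looks conservative, because it ignores both the network and any cancellation between positive and negative weights. It also binds in practice. Six of the eleven four-quantile estimates in HHS violate it, although each has a total effect below 0.8. This paper studies how much room there is to weaken it.

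We begin with the worst case. Once the coefficients vary with rank at a single degree, the condition is necessary for uniqueness on all directed networks and at all types. In the quantile specification, every strict violation also produces multiple equilibria on some undirected network of bounded degree.

Our main contribution is to show that special networks are not needed. Draw directed links independently with probability at most one half, and let $D$ be the expected degree. If the number of quantiles is below $\sqrt D$ by a power of $\log n$, then with probability tending to one, the coefficients that give uniqueness at all types are *exactly* those that satisfy the HHS condition. The reason is that the ordering of outcomes determines who influences whom. We find an ordering under which a small group responds only to itself, with all signs aligned.

Our second contribution is a converse. On the same random networks, uniqueness holds when the total effect differs from one and the cumulative weights lie within roughly $D^{-1/2}$ of a smooth function. With somewhat more than $\sqrt D$ quantiles, this allows arbitrarily large violations of the HHS condition. The two results locate the transition up to logarithmic factors.

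Uniqueness in network games is usually obtained from spectral or monotonicity conditions (Ballester et al., 2006; Bramoullé et al., 2014; Parise and Ozdaglar, 2019). For piecewise linear econometric models, the question goes back to Gourieroux et al. (1980). The closest results are the sufficient conditions of HHS, Houndetoungan (2025), and Wang et al. (2026), all proved by contraction in the maximum norm. Houndetoungan (2025) also remarks that a stable equilibrium does not generally exist when the condition fails. We know of no earlier necessity theorem for these models. Our proofs borrow the balanced second moment method of Achlioptas and Peres (2004), the vector balancing theorem of Banaszczyk (1998), and the treatment of random matrices in Friedman et al. (1989) and Bilu and Linial (2006). Lemma 3 is related to the discrepancy bounds of Altschuler and Niles-Weed (2022).

Section 2 sets out the model and Section 3 states the results. Section 4 applies them to the HHS estimates. All proofs are in the Appendix.

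## 2 Model

There are $n$ individuals. The adjacency matrix $\mathbf A=[a_{ij}]$ has $a_{ij}=1$ if $j$ is a peer of $i$, in which case we also say that $i$ names $j$. There are no self-links. Individual $i$ has $d_i\le\bar d$ peers, whose outcomes in increasing order are $\tilde y_{i,1},\dots,\tilde y_{i,d_i}$. Given types $\alpha\in\mathbb R^n$, an equilibrium is a solution $y\in\mathbb R^n$ of

$$y_i=T_i(y)+\alpha_i,\qquad T_i(y)=\sum_{k=1}^{d_i}\beta_{k,d_i}\,\tilde y_{i,k}.\tag{1}$$

The type collects covariates, contextual effects and the error term. The coefficients are *rank-dependent* if $\beta_{k,d}\neq\beta_{k+1,d}$ for some $k<d\le\bar d$.

### 2.1 Coherence

We call the model *coherent on* $\mathbf A$ if (1) has exactly one solution for every $\alpha$. Proposition 1 of HHS shows that the following condition gives coherence on every network.

**Assumption 1.** $\displaystyle\bar\beta:=\max_{d\le\bar d}\sum_{k=1}^d|\beta_{k,d}|<1$.

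Our examples exhibit multiplicity at particular types. For generic coefficients, this implies multiplicity on a set of types of positive measure.

**Proposition 1.** *For all coefficients outside a Lebesgue-null set, the following holds on every network. If some type vector has two equilibria, then every type vector in some nonempty open set has at least two. The same is true within the quantile specification below.*

*Proof.* See Appendix A.1.

### 2.2 Quantile Specification

Fix $M\ge2$ and let $\tau_k=(k-1)/(M-1)$. The specification that HHS take to the data is

$$T_i(y)=\sum_{k=1}^M\beta^k\,\tilde y_i^k.\tag{2}$$

Here $\tilde y_i^k$ is the ordered peer outcome at position $\rho_{ik}=1+(d_i-1)\tau_k$, interpolated linearly between positions $\lfloor\rho_{ik}\rfloor$ and $\lceil\rho_{ik}\rceil$. Individuals without peers have $T_i=0$. Write $\|\beta\|_1=\sum_k|\beta^k|$. Then $\bar\beta\le\|\beta\|_1$, with equality when $\bar d\ge M$.

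## 3 Necessity and Sufficiency

### 3.1 Worst-Case Networks

**Theorem 1.**

**a.** *Rank-dependent coefficients are coherent on every directed network with degrees at most $\bar d$ if and only if Assumption 1 holds. When it fails, some such network has two equilibria at some types.*

**b.** *In specification (2), if $\|\beta\|_1>1$, then some undirected network with degrees in $\{2,\,3M-2\}$ has two equilibria at some types.*

*Proof.* See Appendix A.2.

Rank dependence cannot be dropped from Part a. A LiM model with a transcendental coefficient, however large, is coherent on every network, because a row-normalized adjacency matrix has algebraic eigenvalues. Outside Assumption 1, an arbitrarily small amount of rank dependence destroys this property.

A worst-case result still leaves room for improvement on particular networks, and the room can be large.

**Proposition 2.** *On the complete network with $d+1\ge2$ individuals, the model is coherent if and only if $\sum_k\beta_{k,d}\ne1$ and the numbers $1+\beta_{k,d}$, $k=1,\dots,d$, are all positive or all negative.*

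*Proof.* See Appendix A.3.

### 3.2 Typical Networks

We now ask which of these two cases is typical. As in the simulations of HHS, we draw directed links independently.

**Assumption 2.** *The $a_{ij}$, $i\ne j$, are independent Bernoulli variables with mean $p\le1/2$. We write $D=np$.*

The quantities $p$, $M$ and $\beta$ may depend on $n$. "With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 2.** *Suppose that Assumption 2 holds and $2\le M\le\sqrt D/\log^9n$. With high probability,*

$$\{\beta\in\mathbb R^M:\ \text{specification (2) is coherent on }\mathbf A\}=\{\beta\in\mathbb R^M:\ \|\beta\|_1<1\},$$

*and every $\beta$ with $\|\beta\|_1\ge1$ has two equilibria at some types.*

*Proof.* See Appendix A.4.

The theorem covers all coefficient vectors at once, including those on the boundary. On these networks no sufficient condition for coherence improves on Assumption 1, even one that uses the whole adjacency matrix and the signs of the coefficients.

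The proof selects a group in which each member has about $M$ peers, up to logarithms. Such a group has about $Mn/D$ members. We then order the other individuals so that all $M$ quantiles of every member fall on suitable peers inside the group. This imposes about $M^2n/D$ constraints on $n$ positions, which explains the square root.

### 3.3 Many Quantiles

The next result applies to the general model (1).

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Suppose that Assumption 2 holds and $D\ge\log^2n$. Let $\Psi\in C^2[0,1]$ satisfy $\Psi(0)=0$ and $|\Psi'|,|\Psi''|\le\Gamma$. Suppose that the coefficients are nonrandom and that, for some $s\neq1$ and all $d\in[D/2,2D]$,*

$$\sum_{k=1}^d\beta_{k,d}=s,\qquad\max_{r\le d}\Big|\sum_{k=1}^r\beta_{k,d}-\Psi(r/d)\Big|\le\eta.$$

*If $(\eta+\Gamma/D)\sqrt D\log^3n\le c$, then the model is coherent with high probability.*

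*Proof.* See Appendix A.5.

The key step shows that $T$, with its mean removed, is a contraction in the Euclidean norm. This requires a bound that holds for all $n!$ orderings. Combining Theorems 2 and 3 gives the threshold.

**Corollary 1.** *Suppose that Assumption 2 holds. Fix $\psi\in C^1[0,1]$ with $\int_0^1|\psi|>1$ and $\int_0^1\psi\ne1$. Let $\beta^k=\psi(\tau_k)/M$, where $M\to\infty$. Then*

$$\Pr\{\text{specification (2) is coherent on }\mathbf A\}\to\begin{cases}0&\text{if }M\le\sqrt D/\log^9n,\\[2pt]1&\text{if }\sqrt D\log^4n\le M\le D.\end{cases}$$

*Proof.* See Appendix A.6.

Hence neither the range of $M$ in Theorem 2 nor the tolerance $\eta$ in Theorem 3 can be improved by more than a power of $\log n$.

## 4 Empirical Application

The main three-quantile estimates of HHS for the Add Health data all satisfy Assumption 1. Table 1 lists the four-quantile estimates in their Supplemental Appendix that do not. For the first two outcomes, their encompassing test rejects three quantiles against four.

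**Table 1: Four-Quantile Estimates That Violate Assumption 1**

| Outcome | Sum of coefficients | Sum of absolute values |
|---|---|---|
| GPA | 0.786 | 2.614 |
| Trouble at school | 0.680 | 1.798 |
| Self-esteem | 0.597 | 1.359 |
| Risky behaviors | 0.675 | 1.231 |
| Fighting | 0.669 | 1.117 |
| Extracurricular activities | 0.764 | 1.116 |

In each case the negative coefficients sum to more than $-1$, so Proposition 2 gives coherence in every complete group. By Theorem 1b, each estimate nevertheless has multiple equilibria on some undirected network with at most ten friends per student.

For GPA, the estimate is $(0.300,-0.540,1.400,-0.374)$, and a directed network of five students suffices. Three students name nobody and have outcomes $-2$, $-1$ and $1$. The other two name these three and each other. Choose their types so that the best response to zero is zero. The best response then has slope $-0.540$ on $[-2,-1]$, slope $1.4$ on $[-1,1]$, and slope $-0.374$ above $1$. There are symmetric equilibria at $0$, at $1.774/1.374\approx1.29$, and at $-1.94/1.54\approx-1.26$. The last two are both locally stable.

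These statements concern point estimates, several of which are imprecise. We do not claim multiplicity on the observed school networks, which are too sparse for Theorem 2.

## 5 Conclusion

Assumption 1 is the exact condition for coherence of rank-dependent coefficients on all directed networks. For the quantile specification it remains exact on random directed networks until the number of quantiles reaches the square root of the degree, up to logarithms. Beyond that point, smooth profiles can violate it by any fixed factor.

Several questions remain. We have not optimized the logarithms, and Theorem 2 requires $D\ge4\log^{18}n$. We have not treated random undirected networks. Our results also do not say how likely multiplicity is under a given distribution of types.

## References

Achlioptas, D. and Y. Peres (2004): "The threshold for random $k$-SAT is $2^k\log2-O(k)$," *Journal of the American Mathematical Society*, 17.

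Altschuler, D. J. and J. Niles-Weed (2022): "The discrepancy of random rectangular matrices," *Random Structures & Algorithms*, 60.

Ballester, C., A. Calvó-Armengol, and Y. Zenou (2006): "Who's who in networks. Wanted: The key player," *Econometrica*, 74.

Banaszczyk, W. (1998): "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Structures & Algorithms*, 12.

Bilu, Y. and N. Linial (2006): "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 26.

Bonami, A. (1970): "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20.

Bramoullé, Y., R. Kranton, and M. D'Amours (2014): "Strategic interaction and networks," *American Economic Review*, 104.

Freedman, D. A. (1975): "On tail probabilities for martingales," *Annals of Probability*, 3.

Friedman, J., J. Kahn, and E. Szemerédi (1989): "On the second eigenvalue in random regular graphs," *Proceedings of the 21st ACM Symposium on Theory of Computing*.

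Gourieroux, C., J.-J. Laffont, and A. Monfort (1980): "Coherency conditions in simultaneous linear equation models with endogenous switching regimes," *Econometrica*, 48.

Herstad, E. I., A. Houndetoungan, and M. Shin (2026): "Identification of heterogeneous peer effects," arXiv:2410.14317, version of November 2026.

Houndetoungan, A. (2025): "Quantile peer effect models," arXiv:2506.12920.

Lovász, L., J. Spencer, and K. Vesztergombi (1986): "Discrepancy of set-systems and matrices," *European Journal of Combinatorics*, 7.

Parise, F. and A. Ozdaglar (2019): "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," *Games and Economic Behavior*, 114.

Scholtes, S. (2012): *Introduction to Piecewise Differentiable Equations*, Springer.

Tropp, J. A. (2012): "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12.

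Wang, L., D. Huang, W. Lan, and C.-L. Tsai (2026): "Quantile social autoregressive model," arXiv:2610.00933.

---

# APPENDIX

## A Proofs

Throughout, $\ell=\log n$, and $C$ and $c$ denote positive absolute constants that may change between uses. Two profiles are equilibria for the same types if and only if

$$y'-y=T(y')-T(y).\tag{3}$$

We use one device repeatedly. A *crossing pair* with parameter $\zeta\in[-1,1]$ has a positive member, whose outcome moves from $0$ to $1$, and a negative member, whose outcome moves from $1+\zeta$ to $\zeta$. The smaller of the two values then changes by $\zeta$, and the larger by $-\zeta$.

### A.1 Proof for Proposition 1

On the cone of profiles with ordering $\pi$, the map $F(y)=y-T(y)$ is given by a matrix $I-B(\pi)$. Its determinant is a polynomial in the coefficients that equals one at zero. There are countably many networks and orderings, so outside a null set none of these determinants vanishes.

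Suppose that the determinants take both signs. Then two cones sharing a facet have opposite signs. Their linear maps agree on the facet and send both cones to the same side of its image. The two images therefore share an open set.

Suppose instead that the determinants have one sign. A continuous piecewise affine map of $\mathbb R^n$ whose pieces have determinants of a common nonzero sign is open (Scholtes, 2012, Section 2.3). Disjoint neighborhoods of the two equilibria thus have open images that intersect. ∎

### A.2 Proof for Theorem 1

**Part a.** Sufficiency is due to HHS. Suppose that $\lambda=\sum_r|\beta_{r,d}|\ge1$, and let $\epsilon_r\in\{\pm1\}$ be the sign of $\beta_{r,d}$.

A *layer* consists of $2d$ individuals $(r,\sigma)$, with $r\le d$ and sign $\sigma=\pm1$. The outcome of $(r,\sigma)$ moves from $3r$ to $3r+\sigma h$, where $h\le1$ is the amplitude of the layer. An individual of sign $\sigma$ *reads* the layer by naming $(r,\sigma\epsilon_r)$ for $r=1,\dots,d$. These peers keep their ranks, so the reader's $T_i$ changes by $\sigma\lambda h$.

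If $\lambda=1$, two layers of amplitude one that read each other satisfy (3).

If $\lambda>1$, pick $k<e$ with $\delta=\beta_{k,e}-\beta_{k+1,e}\ne0$. Choose $L\ge1$ so that $\zeta=\lambda^{-L}/\delta$ lies in $[-1,1]$. Take layers $t=0,\dots,L-1$ with amplitudes $\lambda^{t-L}$, and let each layer $t\ge1$ read layer $t-1$. Add two crossing pairs, with parameters $\zeta$ and $-\zeta$, whose members read layer $L-1$.

A member of layer $0$ with sign $\sigma$ names three sets of individuals:

- the crossing pair with parameter $\sigma\zeta$;
- $k-1$ individuals who have no peers and constant outcome $-1$;
- $e-k-1$ individuals who have no peers and constant outcome $3$.

The pair occupies ranks $k$ and $k+1$, so this member's $T_i$ changes by $\sigma\zeta\delta=\sigma\lambda^{-L}$. Hence (3) holds for everyone.

**Part b.** Choose $c_k\in\{2k,2k+1\}$ so that $(-1)^{c_k}\beta^k=|\beta^k|$. On $S=\{0,1\}\times\{-L,\dots,L\}$, link $(0,a)$ and $(1,b)$ when $a+b=c_k$ for some $k$. Let $B$ be the symmetric matrix with entry $\beta^k$ on such a link. For large $L$, the vector with entry $(-1)^a$ at $(\cdot,a)$ has Rayleigh quotient

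$$\sum_k|\beta^k|\Big(1-\frac{c_k}{2L+1}\Big)>1.$$

Thus $Bv=\lambda v$ for some $\lambda>1$ and some $v$ with $\|v\|_\infty=1$. Set $y_{(\cdot,a)}=10a$ and $y'=y+v$.

We now give each $i=(\cdot,a)$ auxiliary peers with constant outcomes. We do so in such a way that $i$ has three peers within distance $2$ of $10(c_k-a)$ for each $1<k<M$, and two for each of $k=1$ and $k=M$. Call these peers slot $k$. Then $d_i=3M-2$ and $\rho_{ik}=3k-2$. The quantiles of $i$ are the minimum of slot $1$, the medians of the interior slots, and the maximum of slot $M$.

If $i$ has no $k$-th neighbor in $S$, fill slot $k$ with auxiliary peers. Otherwise the slot contains that neighbor $j$, an auxiliary peer with outcome $f$ between $y_j$ and $y_j'$, and, if the slot is interior, another with outcome $y_j-2$. The quantile is the smaller of $j$'s outcome and $f$ when $k<M$, and the larger when $k=M$. As $f$ varies, the change in the quantile takes every value between $0$ and $v_j$. Choose $f$ so that it equals $v_j/\lambda$. Then $T_i$ changes by $(Bv)_i/\lambda=v_i$.

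Finally, take two copies of $S$ and link each auxiliary peer of $i$, in both directions, to both copies of $i$. Let one copy move from $y$ to $y'$ and the other from $y'$ to $y$. Each auxiliary individual has degree two and sees the same unordered pair of outcomes before and after. So (3) holds on this undirected network. ∎

### A.3 Proof for Proposition 2

Write $b_k=\beta_{k,d}$ and $s=\sum_kb_k$, and label individuals so that $y_1\le\dots\le y_{d+1}$. Individuals $k$ and $k+1$ have the same ordered peer outcomes except at rank $k$. Hence

$$\alpha_{k+1}-\alpha_k=(1+b_k)(y_{k+1}-y_k).$$

Adding $t$ to every outcome adds $(1-s)t$ to every type. If the $1+b_k$ have a common strict sign, $\alpha$ determines the ordering and the spacings of $y$. If also $s\ne1$, exactly one level then solves (1).

If $s=1$ or some $1+b_k=0$, uniqueness clearly fails. In the remaining case, some consecutive $1+b_k$ and $1+b_{k+1}$ have opposite signs. Choose positive spacings with $\alpha_k=\alpha_{k+2}$. Exchanging $y_k$ and $y_{k+2}$ gives a second equilibrium. ∎

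### A.4 Proof for Theorem 2

We describe a configuration that forces multiplicity and then find it in the random network. The configuration has four ingredients:

- a nonempty set $S$ of individuals, with signs $\sigma_i=\pm1$;
- a partition of $S$ into *cells*;
- for each cell, a level in $\{1,\dots,M\}$ and an orientation $\pm1$;
- a linear order of the cells and the individuals outside $S$.

List the peers of $i$ in this order, so that peers in one cell occupy consecutive positions. For a given cell, let $\nu$ be the smaller of the numbers of positive and negative peers that $i$ has in it. The first $\nu$ positions occupied by the cell form its *front* for $i$, and the last $\nu$ form its *back*.

The configuration is a *fold* if, for every $i\in S$ and every $k$, the positions $\lfloor\rho_{ik}\rfloor$ and $\lceil\rho_{ik}\rceil$ either both lie in the front of a level-$k$ cell with orientation $\sigma_i$, or both lie in the back of a level-$k$ cell with orientation $-\sigma_i$. This definition does not involve $\beta$.

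**Lemma 1.** *If the network has a fold, every $\beta$ with $\lambda=\|\beta\|_1\ge1$ has two equilibria at some types.*

*Proof.* Let $\epsilon_k\in\{\pm1\}$ be the sign of $\beta^k$. Place the cells and the outsiders, in their order, at heights $H,2H,\dots$ for a large $H$. In a cell of level $k$ and orientation $o$, let the positive and negative members move like those of a crossing pair with parameter $o\epsilon_k/\lambda$, translated to the height of the cell.

Each $i\in S$ moves by $\sigma_i$. Positions in the front of a cell hold its smaller value both before and after the move, and positions in the back hold its larger value. The $k$-th quantile of $i$ therefore changes by $\sigma_i\epsilon_k/\lambda$, and $T_i$ changes by $\sigma_i$. This remains true if the outsiders move by a vector $v$ that preserves the order.

Under such a move, the outsiders' values of $T$ change by $B_0v+e$, where the matrix $B_0$ and the vector $e$ do not depend on $H$. If $I-B_0$ is invertible, take $v=(I-B_0)^{-1}e$. Otherwise take $v\ne0$ in its kernel and leave $S$ unmoved. In both cases (3) holds once $H$ is large enough. ∎

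The next two lemmas control ranks, first approximately and then exactly.

**Lemma 2.** *Let $V_1,\dots,V_N\subset\mathbb R^J$ each contain at most $2^r$ vectors of Euclidean norm at most one, and let $z_j\in\operatorname{conv}V_j$. There are $v_j\in V_j$ with $\|\sum_j(v_j-z_j)\|_\infty\le Cr\sqrt{\log 2J}$.*

*Proof.* By Banaszczyk (1998), any vectors $w_j\in\mathbb R^J$ of norm at most one have a signed sum with maximum norm at most $C\sqrt{\log2J}$. By Lovász et al. (1986), it follows that any $x\in[0,1]^N$ can be rounded to $x'\in\{0,1\}^N$ with $\|\sum_j(x_j-x_j')w_j\|_\infty\le C\sqrt{\log2J}$.

Split each $V_j$ into halves, repeating vectors if necessary. Write $z_j=x_jz_j'+(1-x_j)z_j''$, with $z_j'$ and $z_j''$ in the convex hulls of the two halves. Round $x$ using $w_j=(z_j'-z_j'')/2$. This replaces each $z_j$ by a point in the hull of one half. Repeat $r$ times. ∎

**Lemma 3.** *Let $\mathbf c$ be an $m\times N$ matrix with independent rows. Suppose that row $i$ is uniform among vectors in $\{0,\pm1\}^N$ with exactly $s_i\le2N/3$ nonzero entries. Let $\Lambda\ge1$, and let $t_i^-<0<t_i^+$ be values that the sum of row $i$ takes with probability at least $e^{-\Lambda}$ each. With probability at least $1-Cm\Lambda^3/N$, some $x\in\{\pm1\}^N$ has $(\mathbf cx)_i\in\{t_i^-,t_i^+\}$ for all $i$.*

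*Proof.* We may assume that $N/(m\Lambda^3)$ exceeds a large constant. Let $f_i:\{\pm1\}^{s_i}\to[0,e^\Lambda]$ be the symmetric density, relative to the uniform law, under which the coordinate sum lies in $\{t_i^-,t_i^+\}$ and has mean zero. Let $E_i$ be the support of row $i$, and define

$$Y=2^{-N}\sum_x\prod_if_i\big((c_{ij}x_j)_{j\in E_i}\big).$$

Then $\mathbb EY=1$, and a suitable $x$ exists when $Y>0$.

Let $W_{i,r}=\sum_{|U|=r}\hat f_i(U)^2$ be the Fourier weight of $f_i$ at level $r$. For $z\in\{\pm1\}^N$, let $\kappa_r(z)$ be the average of $\prod_{j\in U}z_j$ over all $r$-subsets $U$ of $\{1,\dots,N\}$. Expanding $Y^2$ and setting $z_j=x_jx_j'$ gives

$$\mathbb EY^2=\mathbb E_z\prod_iH_i(z),\qquad H_i(z)=\sum_{r\le s_i}W_{i,r}\,\kappa_r(z)\in[0,e^\Lambda],$$

where $z$ is uniform. We have $W_{i,0}=1$ and $\sum_rW_{i,r}\le e^\Lambda$. Symmetry and the mean-zero condition give $W_{i,1}=0$. Bonami's (1970) inequality states that $\sum_r\varrho^rW_{i,r}\le(\mathbb Ef_i^{1+\varrho})^{2/(1+\varrho)}$ for $\varrho\in[0,1]$. Taking $\varrho=1/\Lambda$ yields $W_{i,r}\le e^2\Lambda^r$.

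Let $q=N^{-1}\sum_jz_j$. We use two bounds:

$$|\kappa_r(z)|\le\Big(5|q|+5\sqrt{r/N}\Big)^r,\qquad\kappa_r(z)^2\le(N+1)\,e^{Nq^2}\Big/\binom Nr.\tag{4}$$

For the first, $\binom Nr\kappa_r$ is the coefficient of $\omega^r$ in $\prod_j(1+\omega z_j)$. This product has modulus at most $\exp(N|q||\omega|+N|\omega|^2/2)$. Apply Cauchy's estimate on the circle $|\omega|=r/(N|q|+\sqrt{rN})$, and use $\binom Nr\ge(N/r)^r$. For the second, $\kappa_r$ depends only on $q$, we have $\mathbb E\kappa_r^2=1/\binom Nr$, and each possible value of $q$ has probability at least $e^{-Nq^2}/(N+1)$.

Suppose that $|q|\le c_0/\Lambda$, where $c_0$ is a small absolute constant. There are three ranges of $r\ge2$.

- For $r\le\Lambda$, we have $5\Lambda(|q|+\sqrt{r/N})\le1/2$. The first bound in (4) gives $W_{i,r}|\kappa_r|\le C\Lambda^2(q^2+r/N)2^{-r}$.
- For $\Lambda<r\le N/10^4$, we have $W_{i,r}\le e^r$ and $5e(|q|+\sqrt{r/N})\le1/2$, so the same estimate holds.
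- For $N/10^4<r\le2N/3$, the second bound gives $|\kappa_r|\le e^{-cN}$. These terms total at most $e^{\Lambda-cN}\le1/N$.

It follows that $H_i(z)\le\exp\{C\Lambda^3(q^2+1/N)\}$. This also holds for $|q|>c_0/\Lambda$, since $H_i\le e^\Lambda$. With $a=Cm\Lambda^3/N$,

$$\mathbb EY^2\le e^a\,\mathbb Ee^{aNq^2}\le e^a(1-2a)^{-1/2}\le1+Ca.$$

Chebyshev's inequality completes the proof. ∎

By Lemma 1 and the sufficiency result of HHS, it remains to find a fold with high probability. All concentration bounds below hold with high probability simultaneously over their indices, by a union bound.

**Layout.** Reserve $2\lfloor n/4\rfloor$ individuals, grouped in pairs, as a set $Z$. Arrange the others in a line $V=\{1,\dots,n_0\}$. Put

$$D_0=M\ell^{15},\qquad N=\lceil D_0/p\rceil,\qquad L=\ell^2\sqrt{D_0},\qquad u=\lceil\ell\rceil.$$

We use three kinds of intervals of $V$. A *block* has $\lceil\ell^2/p\rceil$ individuals, a *pool* has $N$ pairs of individuals, and a *spacer* has $\lceil2L/p\rceil$ individuals.

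The line begins with two blocks. For $1<k<M$, *window* $k$ is an interval centered at $\tau_kn_0+O(1)$ that consists of $2u+1$ pools, two blocks and one spacer. Its length is $O(M\ell^{16}/p)=o(n/M)$, because $M^2\le D/\ell^{18}$. The windows and the two initial blocks are therefore disjoint. By Chernoff's bound, every individual has

$$p|I|+O\big(\sqrt{p|I|\ell}+\ell\big)\tag{5}$$

peers in every interval $I$ that does not split a pool.

**Step 1: The cells.** For each sign $\sigma$ we build a bottom cell, of level $1$ and orientation $\sigma$, and a top cell, of level $M$ and orientation $-\sigma$. We say that these two cells *serve* $\sigma$. Each of the four end cells has a positive and a negative class, which gives eight classes. An individual is *$\sigma$-compatible* if they name someone in each of the four classes serving $\sigma$ and nobody in the other four.

Let $q=\lceil1/p\rceil$, so that $1/8\le(1-p)^q\le1/e$. Any $O(q)$ given links are thus all absent with probability at least $c$. Scan the first block, accepting each individual who has no link in either direction with those already accepted. With high probability this produces a set $Q_1$ of $8q$ individuals. Put $q$ of them in each class.

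Divide the second block into quarters. For each $i\in Q_1$, match the quarters with the four classes serving $\sigma_i$. For each such class, list the members of the matched quarter who are named by $i$, are named by nobody else in $Q_1$, and are compatible with the sign of that class. Each member qualifies independently with probability at least $cp$, so every list has at least $c\ell^2$ entries. The lists are disjoint.

Links inside the second block have not been examined. Go through the lists in turn, and pick from each one individual who has no link in either direction with earlier picks. There are $32q$ picks, so each candidate succeeds with probability at least $c$, and a list fails with probability at most $e^{-c\ell^2}$. Add each pick to its class. The end cells now have $40q$ members, and every member $i$ is $\sigma_i$-compatible.

In each block of window $k$, form a cell of level $k$ and orientation $+1$ from the individuals who are compatible with one of the two signs, and give them that sign. Each individual receives each sign with probability at least $c$, independently of the others. Each such cell therefore has at least $c\ell^2/p$ members of each sign.

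Let $S$ be the union of all cells, so that $|S|\le CM\ell^2/p$. Links into the window blocks have not been examined. Hence, with high probability, each $i\in S$ has at least two peers of each sign in every window cell.

We will place the bottom cells first and the top cells last. Compatibility then gives the fold condition for $k=1$ and $k=M$. This finishes the proof if $M=2$.

**Step 2: Approximate ranks.** For $i\in S$ and $1<k<M$, let $g_{ik}$ be the number of $i$'s peers in $V$ before window $k$, plus half the number inside it. Let $g_{i1}=0$, and let $g_{iM}$ be the number of $i$'s peers in $V$. Put $t_{ik}=\tau_kg_{iM}-g_{ik}$. Then $t_{i1}=t_{iM}=0$, and (5) gives

$$|t_{ik}|\le C\sqrt{D\ell},\qquad|t_{i,k+1}-t_{ik}|\le C\sqrt{D\ell/M}.$$

We insert $Z$ between the windows so as to cancel these errors. For a pair $(z,z')$ in $Z$, let $c_{iz}=a_{iz}-a_{iz'}$, and let $s_i$ be the sum of $c_{iz}^2$ over pairs. Links into $Z$ are independent of everything used so far. With high probability, $cD\le s_i\le CD$, and each pair has $c_{iz}\ne0$ for at most $CM\ell^2$ members of $S$. Define

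$$x_{zk}=\sum_{i\in S}\frac{c_{iz}t_{ik}}{s_i},\qquad x_{z'k}=-x_{zk}.$$

Given the absolute values $|c_{iz}|$, the nonzero $c_{iz}$ are independent uniform signs. Hoeffding's inequality gives

$$|x_{z,k+1}-x_{zk}|\le\frac{C\ell^2}{\sqrt D}<\frac1M,\qquad\Big|\sum_{\text{pairs}}c_{iz}x_{zk}-t_{ik}\Big|\le C\ell^2\sqrt M.\tag{6}$$

For the second bound, condition on row $i$. The terms of $x_{zk}$ that come from row $i$ contribute exactly $t_{ik}$. The remainder is a sum of at most $CDM\ell^2$ independent signs, with coefficients at most $C\sqrt{\ell/D}$.

The windows separate $M-1$ gaps. By (6), for each $z\in Z$ the sequence $\tau_k+x_{zk}$ increases from $0$ to $1$. It thus defines a random gap for $z$, which precedes window $k$ with probability $\tau_k+x_{zk}$. Let $G_{ik}$ be $g_{ik}$ plus the number of $i$'s peers in $Z$ placed before window $k$. By (6), its mean under this placement is $\tau_kd_i+O(\ell^2\sqrt M)$.

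We round the placement with Lemma 2. Represent the choice of gap $h$ for $z$ by the vector with coordinates $a_{iz}\mathbf 1\{h\in I\}$, where $i\in S$ and $I$ is a dyadic interval of gaps. With high probability each $z$ is named by at most $CM\ell^2$ members of $S$, so this vector has squared norm at most $CM\ell^3$. Lemma 2 gives a placement with error $O(\ell^3\sqrt M)$ in each coordinate. An initial segment of gaps is a union of $O(\ell)$ dyadic intervals, so

$$G_{ik}=\tau_kd_i+O(\ell^4\sqrt M)=\tau_kd_i+o(L).\tag{7}$$

Now move the end cells to the two ends of the line. By (5), this changes each count by $O(\ell^2)$, so (7) still holds.

**Step 3: Exact ranks.** Condition on all links except those from $S$ into pools. For each $i\in S$ and each pool, condition also on the numbers of pairs that contain one peer of $i$ and two peers of $i$. Steps 1 and 2 depend only on this information.

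For each pool, define $\mathbf c=(c_{iz})$ and $s_i$ as in Step 2. These matrices are conditionally independent across pools, and each has the law in Lemma 3. With high probability, $D_0/2\le s_i\le2N/3$ for every row and pool.

Fix a window $k$ and one of its pools. Given $x\in\{\pm1\}^N$, rearrange the window in the following order:

1. $u$ of the other pools;
2. one member of each pair in the chosen pool, namely $z$ if $x_z=1$ and $z'$ otherwise;
3. the first block, the spacer and the second block, with each cell at the start of its block;
4. the remaining members of the chosen pool;
5. the remaining $u$ pools.

By (5), the numbers of $i$'s peers in parts 1 and 5 differ by $O(\ell\sqrt{D_0\ell})=o(L)$. The blocks hold $O(\ell^2)$ peers, and the spacer holds $2L+o(L)$. By (7), the numbers of $i$'s peers before the first and second cells are, respectively,

$$\tau_kd_i+\tfrac12(\mathbf cx)_i-L+o(L)\qquad\text{and}\qquad\tau_kd_i+\tfrac12(\mathbf cx)_i+L+o(L).$$

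The error terms are determined by the conditioning and do not depend on $x$.

If $\sigma_i=+1$, the fold condition for $(i,k)$ holds when exactly $\lfloor\rho_{ik}\rfloor-1$ peers precede one of the two cells. If $\sigma_i=-1$, it holds when exactly $\lfloor\rho_{ik}\rfloor+1$ peers precede or belong to one of them. In either case it suffices that

$$(\mathbf cx)_i\in\{t_i^-,t_i^+\},\qquad t_i^\pm=\pm2L+o(L),$$

for targets determined by the conditioning. The targets have the parity of $s_i$, because part 2 contributes a fixed integer plus $(s_i+(\mathbf cx)_i)/2$ peers. Also $|t_i^\pm|=o(s_i)$. The sum of row $i$ therefore equals each target with probability at least $e^{-(t_i^\pm)^2/s_i}/(s_i+1)\ge e^{-C\ell^4}$.

By Lemma 3 with $\Lambda=C\ell^4$, the pool has no suitable $x$ with probability at most $C|S|\ell^{12}/N\le C/\ell$. All pools in the window fail with probability at most $(C/\ell)^{2u+1}=o(1/n)$. Rearranging one window does not change the counts at any other. With high probability we can thus arrange every window, which gives a fold. ∎

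### A.5 Proof for Theorem 3

Let $\gamma=\eta+\Gamma/D$. By Chernoff's bound and the matrix Bernstein inequality (Tropp, 2012), with high probability

$$\max_i|d_i-D|\le C\sqrt{D\ell},\qquad\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{D\ell},\tag{8}$$

where $\|\cdot\|$ is the Euclidean operator norm.

Fix an ordering and label individuals accordingly. Fix also a candidate degree sequence $(d_i)$ that satisfies the first bound in (8). We do not condition on the actual degrees, and take a union bound over candidates instead.

Extend $\Psi$ linearly beyond $1$. Let $R_i(r)=\sum_{k\le r}\beta_{k,d_i}-\Psi(r/d_i)$ for $0\le r\le d_i$, and $R_i(r)=0$ for $r>d_i$. With $\nabla$ the forward difference, put

$$w_i(r)=\nabla\big[\Psi(r/d_i)+R_i(r)\big],\qquad r_{ij}=\sum_{l<j}a_{il},\qquad B_{ij}=a_{ij}\,w_i(r_{ij}).$$

Then $|w_i|\le C\gamma$. When the candidate degrees are the actual ones, $B$ is the matrix of $T$ for this ordering. Let $v_j=\Psi'(j/n)/n$ and $E=B-\mathbf 1v^\intercal$. We bound $\|E\|$.

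**Smoothing.** Let $X$ be binomial with $t$ trials and success probability $p$. Its mass function is unimodal with maximum at most $C/\sqrt{1+tp}$. Summation by parts gives, for any bounded $R$,

$$|\mathbb E\nabla R(r+X)|\le\frac{C\|R\|_\infty}{\sqrt{1+tp}}.\tag{9}$$

Split $X$ into two independent halves and apply (9) twice. Since $\Psi'$ is $\Gamma$-Lipschitz,

$$|\mathbb E\nabla w_i(r+X)|\le K(t):=\frac{C\eta}{1+tp}+\frac{C\Gamma}{D^2},\qquad p\sum_{t=0}^nK(t)\le C\gamma\ell.\tag{10}$$

**The mean.** For $j\ne i$, we have $\mathbb EB_{ij}=p\,\mathbb Ew_i(r_{ij})$ and $\mathbb E|r_{ij}/d_i-j/n|\le C\sqrt{\ell/D}$. With (9), this gives

$$|\mathbb EB_{ij}-v_j|\le\frac{C\eta p}{\sqrt{1+jp}}+\frac{C\Gamma}{n}\sqrt{\ell/D}.$$

The diagonal entries of $\mathbb EE$ are at most $\Gamma/n$ in absolute value. Summing squares yields $\|\mathbb EE\|\le C\gamma\sqrt{D\ell}$.

**Large rectangles.** Fix sets $I$ and $J$, and let $f=\mathbf 1_I^\intercal B\mathbf 1_J$. Reveal the links row by row, from left to right. For $i\in I$, the increment of the Doob martingale of $f$ at $(i,l)$ is $(a_{il}-p)g_{il}$, where

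$$g_{il}=\mathbf 1\{l\in J\}\,w_i(r_{il})+p\sum_{j\in J,\ j>l,\ j\ne i}\mathbb E\big[\nabla w_i(r_{il}+X_j)\mid r_{il}\big]$$

and $X_j$ counts the peers of $i$ strictly between $l$ and $j$. By (10),

$$|g_{il}|\le g_l:=C\gamma\,\mathbf 1\{l\in J\}+Cp\sum_{j\in J,\ j>l}K(j-l).$$

Young's convolution inequality gives $\max_lg_l\le C\gamma\ell$ and $\sum_lg_l^2\le C\gamma^2\ell^2|J|$.

By Freedman (1975), a martingale with increments bounded by $a$ and total conditional variance at most $V$ deviates from its mean by more than $C(\sqrt{Vx}+ax)$ with probability at most $2e^{-x}$. Take $x=4n\ell$. There are at most $n!\,n^n4^n\le e^{3n\ell}$ choices of ordering, candidate degrees, $I$ and $J$. With high probability, for all of them,

$$|f-\mathbb Ef|\le C\gamma\ell\Big(\sqrt{D\ell\,|I||J|}+n\ell\Big).$$

When $|I||J|\ge n^2/D$, this and the bound on the mean give

$$|\mathbf 1_I^\intercal E\mathbf 1_J|\le C\gamma\ell^2\sqrt{D\,|I||J|}.\tag{11}$$

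**Small rectangles.** When $|I||J|<n^2/D$, (8) gives

$$|f|\le C\gamma\,\mathbf 1_I^\intercal\mathbf A\mathbf 1_J\le C\gamma\Big(p|I||J|+\sqrt{D\ell\,|I||J|}\Big)\le C\gamma\sqrt{D\ell\,|I||J|}.$$

The rank-one term contributes at most $\Gamma|I||J|/n\le\gamma\sqrt{D|I||J|}$. So (11) holds here too.

**Contraction.** A nonnegative unit vector with decreasing entries $x_k$ is a combination of normalized indicators $\mathbf 1_I/\sqrt{|I|}$ with total weight $\sum_kx_k(\sqrt k-\sqrt{k-1})\le C\sqrt\ell$. Splitting arbitrary vectors into positive and negative parts, (11) gives $\|E\|\le C\gamma\ell^3\sqrt D$. This is at most $1/2$ if the constant in the theorem is small enough.

Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\|PB\|=\|PE\|\le1/2$ for every ordering. Since $T$ is continuous and piecewise linear, $PT$ is $\tfrac12$-Lipschitz. Moreover, $T(y+t\mathbf 1)=T(y)+st\mathbf 1$. Writing $y=z+t\mathbf 1$ with $z\perp\mathbf 1$, equation (1) becomes

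$$z=PT(z)+P\alpha,\qquad(1-s)\,t=\tfrac1n\mathbf 1^\intercal\big(T(z)+\alpha\big).$$

The first equation has exactly one solution by contraction. The second then determines $t$, because $s\ne1$. ∎

### A.6 Proof for Corollary 1

Since $\|\beta\|_1\to\int_0^1|\psi|>1$, the first case follows from Theorem 2.

In the second case $D\ge\ell^8$. Take $\Psi(x)=\int_0^x\psi$, and let $\Gamma$ bound $|\psi|$ and $|\psi'|$. At degree $d$, the weight that quantile $k$ places on the lowest $r$ ranks lies in $[0,1]$. It equals $\mathbf 1\{\tau_k\le r/d\}$ for all but $O(1+M/d)=O(1)$ values of $k$. Comparing a Riemann sum with its integral, we may take $\eta=C\Gamma/M$. Hence $(\eta+\Gamma/D)\sqrt D\,\ell^3\le C\Gamma/\ell\to0$. The total effect $\sum_k\beta^k$ is the same at every positive degree and tends to $\int_0^1\psi\ne1$. Theorem 3 applies. ∎
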